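# A Short Averaging Proof of Strong Convergence for a Hybrid Viscosity Approximation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Yazdi and Hashemi Sababe for a hybrid viscosity method in a Hilbert space. The method approximates a common solution, assumed to exist, of a system of variational inequalities, an equilibrium problem and countably many fixed point problems. We bound the error by an affine function of a weighted mean of the iterates, and show that the weak cluster points of these means are solutions. Consecutive steps of the method are never compared. As a result, with the original conditions on the viscosity coefficients, three of the four summability hypotheses become unnecessary. It suffices that the resolvent parameters are bounded away from zero, that the implicit parameters lie in $(0,1]$, and that the nonexpansive mappings converge pointwise to a mapping whose fixed points are their common fixed points.

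*Mathematics subject classification:* 47H09, 47H10, 47H25, 47J25.

*Key words:* Viscosity approximation, Weighted mean, Nonexpansive mapping, Equilibrium problem, Variational inequality.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0\le\kappa<1$. The fixed point set of $T$ is written $Fix(T)$. The equilibrium problem of a bifunction $\phi:C\times C\to\mathbb R$ has the solution set
$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\ \text{ for all } y\in C\}.$$

Given $A,B:C\to H$ and $\nu,\mu>0$, Ceng, Wang and Yao [7] studied the pairs $(x^*,y^*)\in C\times C$ such that
$$\langle \nu Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle \mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad(x\in C).$$
This general system of variational inequalities says exactly that $y^*=P_C(I-\mu B)x^*$ and $x^*\in Fix(G)$, where $P_C$ is the metric projection and
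$$G=P_C(I-\nu A)P_C(I-\mu B).\tag{1.1}$$

In 1992, Wittmann [16] proved that Halpern's iteration [9]
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$
converges strongly, for a nonexpansive $T:C\to C$ with a fixed point, when
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.2}$$
The viscosity method of Moudafi [10] and Xu [17] replaces $u$ by $f(x_n)$, with $f$ a contraction. Aoyama et al. [1] replaced $T$ by a sequence of mappings satisfying
$$\sum_n\sup_{x\in K}\|T_{n+1}x-T_nx\|<\infty\quad\text{for every bounded }K\subset C.\tag{1.3}$$

In 2023, building on Cai et al. [6], Yazdi and Hashemi Sababe [18] introduced the scheme
$$\begin{cases}u_n=t_nx_n+(1-t_n)y_n,\\ \phi(v_n,y)+\dfrac1{r_n}\langle y-v_n,v_n-u_n\rangle\ge0\quad\text{for all }y\in C,\\ z_n=P_C(I-\mu B)v_n,\\ y_n=P_C(I-\nu A)z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n,\end{cases}\tag{1.4}$$
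with all points in $C$. Their main result [18, Theorem 3.1] gives strong convergence to a common solution of the three problems. Its control conditions are (1.2), (1.3), $\inf_n r_n>0$, $t_n\le1$ and
$$\inf_nt_n>0,\qquad\sum_n|t_{n+1}-t_n|<\infty,\qquad\sum_n|r_{n+1}-r_n|<\infty.\tag{1.5}$$
The proof compares step $n$ with step $n+1$ to obtain $x_{n+1}-x_n\to0$. It then shows that the residuals vanish one after another, and ends with the demiclosedness principle and a lemma on recursive inequalities.

Recently, Sulaver [13, Theorem 4.3] removed (1.5), and also the last condition in (1.2), when the $T_n$ are $W$-mappings. That argument uses a descent inequality for $W$-mappings which general nonexpansive mappings lack. In the generality of [18, Theorem 3.1], the last condition in (1.2) cannot be deleted (Example 5.2).

In this paper we prove the whole of [18, Theorem 3.1] by averaging. Summing the usual viscosity inequality gives
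$$\|x_N-q\|^2\le\frac2{1-\kappa}\langle f(q)-q,\bar x_N-q\rangle+o(1),$$
where $q$ is the expected limit and $\bar x_N$ is a weighted mean of $x_1,\dots,x_N$. So only the weak cluster points of the *means* have to be solutions. For this, the residuals need only be small on average, which follows by summation by parts. The argument does not use (1.5), and it needs only pointwise convergence in place of (1.3). We then apply the theorem to $W$-mappings and test its hypotheses on two examples.

## 2. Preliminaries

We use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
We also use the textbook facts that a nonexpansive self-mapping of $C$ has a closed convex fixed point set, and that $v=P_Cu$ if and only if $v\in C$ and $\langle u-v,y-v\rangle\le0$ for all $y\in C$; see [3].

**Definition 2.1.** For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

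The following existence result is needed only to define the scheme.

**Lemma 2.1** ([4, 8]). *Suppose that, for all $x,y,z\in C$:*

- $(A_1)$ $\phi(x,x)=0$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $(A_4)$ *$\phi(x,\cdot)$ is convex and weakly lower semicontinuous.*

*Then for every $r>0$ and $u\in H$, some $v\in C$ satisfies*
$$\phi(v,y)+\frac1r\langle y-v,v-u\rangle\ge0\quad\text{for all }y\in C.\tag{2.2}$$

If $v,v'$ correspond to $u,u'$, test each inequality (2.2) at the other solution and add. By $(A_2)$, we get $\|v-v'\|^2\le\langle v-v',u-u'\rangle$. Thus $Q_ru:=v$ is unique, and $U=Q_r$ satisfies
$$\|Ux-Uy\|^2+\theta\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|^2\tag{2.3}$$
with $\theta=1$. This includes $P_C$, which is the case $\phi=0$. Directly from (2.2), $Fix(Q_r)=EP(\phi)$.

## 3. Main Results

**Theorem 3.1.** *Let $\phi$ satisfy $(A_1)$–$(A_4)$. Let $A,B:C\to H$ be $\alpha$-ism and $\beta$-ism, let $\nu\in(0,2\alpha)$ and $\mu\in(0,2\beta)$, and let $f:C\to C$ be a $\kappa$-contraction. Let $T_n:C\to C$ be nonexpansive mappings converging pointwise to a mapping $T$ with $Fix(T)=\bigcap_{n\ge1}Fix(T_n)$. Assume that*
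$$\Gamma:=\bigcap_{n\ge1}Fix(T_n)\cap Fix(G)\cap EP(\phi)\ne\emptyset,$$
*that $\{\alpha_n\}$ satisfies (1.2), that $r_n\ge a>0$, and that $t_n\in(0,1]$.*

*Then, for every $x_1\in C$, the scheme (1.4) defines a unique sequence $\{x_n\}$. It converges strongly to the unique point $q=P_\Gamma f(q)$, that is, to the solution $q\in\Gamma$ of*
$$\langle f(q)-q,x-q\rangle\le0\quad\text{for all }x\in\Gamma.\tag{3.1}$$

This contains [18, Theorem 3.1], which assumes (1.3) and (1.5) in addition. The iteration there starts at $n=0$, and its first step merely supplies our $x_1$.

The proof uses two lemmas. The first is a case of the classical fact that compositions of averaged mappings are averaged [3, Chapter 4].

**Lemma 3.1.** *For $A,B,\nu,\mu$ as in Theorem 3.1, $G$ is nonexpansive, and there is $c\in(0,1]$ such that*
$$\|Gv-q\|^2+c\|v-Gv\|^2\le\|v-q\|^2\qquad(v\in C,\ q\in Fix(G)).$$

*Proof.* Expanding the square and using Definition 2.1 shows that $I-\nu A$ satisfies (2.3) with $\theta=2\alpha/\nu-1$, and $I-\mu B$ with $\theta=2\beta/\mu-1$. So all four factors in (1.1) satisfy (2.3) with a common $\theta\in(0,1]$, and $G$ is nonexpansive. Apply the factors successively to $v$ and to $q$, and call the differences $e_0=v-q,e_1,\dots,e_4=Gv-q$. Then
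$$\|e_0\|^2-\|e_4\|^2\ge\theta\sum_{i=1}^4\|e_{i-1}-e_i\|^2\ge\frac\theta4\|v-Gv\|^2.\qquad\square$$

Put $\gamma_0=1$ and $\gamma_n=(1-\kappa)\alpha_n$ for $n\ge1$. For $n\ge1$, define
$$\sigma_1=1,\qquad \sigma_{n+1}=\frac{\sigma_n}{1-\gamma_n},\qquad w_n=\gamma_{n-1}\sigma_n.$$
Then $w_{n+1}=\sigma_{n+1}-\sigma_n$, so $\sigma_N=w_1+\dots+w_N$. The *means* of a sequence $\{s_n\}$ of numbers or vectors are the convex combinations
$$\bar s_N=\frac1{\sigma_N}\sum_{n=1}^Nw_ns_n.$$
Call a real sequence *negligible* if its means tend to $0$. The negligible sequences form a vector space.

**Lemma 3.2.** *Under (1.2), we have $\sigma_N\to\infty$, and the following sequences are negligible:*

(i) *every real sequence tending to $0$;*

(ii) *$\{h_n-h_{n+1}\}$, for every bounded real sequence $\{h_n\}$.*

*Proof.* We have $\sigma_N\ge\exp(\gamma_1+\dots+\gamma_{N-1})\to\infty$. So any fixed finite set of terms contributes $o(1)$ to the means, which gives (i).

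For (ii), we may assume $|h_n|\le1$. Summation by parts gives
$$\sum_{n=1}^Nw_n(h_n-h_{n+1})=h_1-w_Nh_{N+1}+\sum_{n=1}^{N-1}(w_{n+1}-w_n)h_{n+1}.$$
Since $w_{n+1}-w_n=\gamma_nw_{n+1}+(\gamma_n-\gamma_{n-1})\sigma_n$, the $N$th mean has absolute value at most
$$\frac1{\sigma_N}+\gamma_{N-1}+\frac1{\sigma_N}\sum_{n=1}^{N-1}w_{n+1}\gamma_n+\sum_{n=1}^{N-1}|\gamma_n-\gamma_{n-1}|\frac{\sigma_n}{\sigma_N}.$$
The first two terms tend to $0$, and so does the third by (i). The fourth tends to $0$ by dominated convergence, because $\sum_n|\gamma_n-\gamma_{n-1}|<\infty$ and $\sigma_n\le\sigma_N\to\infty$. $\square$

### Proof of Theorem 3.1

The first four lines of (1.4) say that $v_n=Q_{r_n}u_n$ and $y_n=Gv_n$, with $y_n$ the unique fixed point of the $(1-t_n)$-contraction $y\mapsto GQ_{r_n}(t_nx_n+(1-t_n)y)$ of $C$. So the scheme is well defined. The set $\Gamma$ is closed and convex, and the contraction $P_\Gamma f$ has a unique fixed point $q$, characterized by (3.1). Put
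$$d_n=\|x_n-u_n\|+\|u_n-v_n\|+\|v_n-y_n\|.$$

**Step 1.** *The means $\bar x_N$ control the error.* By Lemma 3.1, (2.3) for $Q_{r_n}$, and (2.1),
$$\begin{aligned}&\|y_n-q\|^2+c\|v_n-y_n\|^2+\|u_n-v_n\|^2\le\|u_n-q\|^2\\&\qquad=t_n\|x_n-q\|^2+(1-t_n)\|y_n-q\|^2-t_n(1-t_n)\|x_n-y_n\|^2.\end{aligned}$$
Subtract $(1-t_n)\|y_n-q\|^2$ and divide by $t_n\le1$. As $\|x_n-u_n\|^2\le(1-t_n)\|x_n-y_n\|^2$, we get
$$\|y_n-q\|^2+\frac c3d_n^2\le\|x_n-q\|^2.\tag{3.2}$$
In particular, $\|T_ny_n-q\|\le\|y_n-q\|\le\|x_n-q\|$. With $g=(f(q)-q)/(1-\kappa)$, it follows that
$$\|x_{n+1}-q-\gamma_ng\|=\|\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(T_ny_n-q)\|\le(1-\gamma_n)\|x_n-q\|.\tag{3.3}$$
By induction, $\|x_n-q\|\le\max\{\|x_1-q\|,\|g\|\}$. Hence $x_n$, $y_n$, $d_n$, $f(x_n)$ and $T_ny_n$ are bounded. Squaring (3.3) gives
$$\|x_{n+1}-q\|^2\le(1-\gamma_n)\|x_n-q\|^2+2\gamma_n\langle g,x_{n+1}-q\rangle.$$
Multiply by $\sigma_{n+1}$ and sum over $1\le n<N$. The squares telescope, leaving
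$$\|x_N-q\|^2\le2\langle g,\bar x_N-q\rangle+\frac{\|x_1-q\|^2-2\langle g,x_1-q\rangle}{\sigma_N}.\tag{3.4}$$

**Step 2.** *The sequence $\{d_n\}$ is negligible.* Since $x_{n+1}-T_ny_n=\alpha_n(f(x_n)-T_ny_n)\to0$, we have $\|x_{n+1}-q\|^2\le\|y_n-q\|^2+o(1)$. Then (3.2) gives
$$0\le\frac c3d_n^2\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+o(1).$$
By Lemma 3.2, $\{d_n^2\}$ is negligible. By the Cauchy–Schwarz inequality, so is $\{d_n\}$.

**Step 3.** *If $\bar x_{N_k}\rightharpoonup p$ along a subsequence, then $p\in\Gamma$.* First, $p\in C$ because $C$ is closed and convex. By (2.2), $v_n=Q_au_n'$, where $u_n'=v_n+\frac a{r_n}(u_n-v_n)$ lies on the segment $[u_n,v_n]$. The points $u_n'$, $v_n$ and $y_n$ are all within $d_n$ of $x_n$. Nonexpansiveness therefore gives
$$\begin{aligned}\|x_n-Q_ap\|&\le d_n+\|u_n'-p\|\le\|x_n-p\|+2d_n,\\ \|x_n-Gp\|&\le d_n+\|v_n-p\|\le\|x_n-p\|+2d_n,\\ \|x_{n+1}-Tp\|&\le\|T_ny_n-T_np\|+o(1)\le\|x_n-p\|+d_n+o(1).\end{aligned}$$
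Square these inequalities. By boundedness, the errors are at most a constant times $d_n$ plus $o(1)$, which is negligible. In the third, replacing $\|x_{n+1}-Tp\|^2$ by $\|x_n-Tp\|^2$ adds a negligible error, by Lemma 3.2(ii). So for each $p'\in\{Q_ap,Gp,Tp\}$, the sequence
$$\|x_n-p'\|^2-\|x_n-p\|^2=\|p-p'\|^2+2\langle x_n-p,p-p'\rangle$$
is bounded above by a negligible sequence. Its means along $N_k$ tend to $\|p-p'\|^2$, so $p'=p$. Thus $p\in EP(\phi)\cap Fix(G)\cap Fix(T)=\Gamma$.

**Step 4.** *The sequence $\{x_n\}$ converges to $q$.* The means $\bar x_N$ are bounded, so $\limsup_N\langle g,\bar x_N-q\rangle$ is attained along a subsequence converging weakly to some $p$. By Step 3, $p\in\Gamma$. Now (3.4) and (3.1) give
$$\limsup_{N\to\infty}\|x_N-q\|^2\le2\langle g,p-q\rangle\le0.\qquad\square$$

**Remark 3.1.** The perturbation estimates of [18, Lemmas 3.2, 3.3 and 3.4(ii)] and the separate proof that $x_{n+1}-x_n\to0$ have no counterpart above. Inequality (3.2) and Step 2 replace the residual analysis of [18, Lemma 3.5 and Step 2]. The three convergence tools imported in [18, Lemmas 2.3, 2.4 and 2.6] are not invoked.

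One could instead try to reduce [18, Theorem 3.1] to the theorems of [1] and [14]. That route still needs perturbation estimates, to verify (1.3) for the composite mappings, and it leaves the convergence argument inside the cited results.

**Remark 3.2.** Several ingredients are due to others.

- Inequality (3.2) is, up to constants, in Sulaver [13, Lemma 4.1]. The standard resolvent identity $v_n=Q_au_n'$ is also used there.
- Inequality (3.3) and its square are the usual viscosity estimates; compare [13, 17].
- Comparing the distances to $p$ and $Tp$ at a weak limit of means is the classical device behind the nonlinear ergodic theorems of Baillon [2] and Brézis and Browder [5]. In their setting, Lemma 3.2 says that our summation method is strongly regular.
- The analogy between Halpern's iteration and ergodic means is already in Wittmann [16]. Shioji and Takahashi [12] studied that iteration with Banach limits, combined with $x_{n+1}-x_n\to0$.

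The contribution here is to run the ergodic argument with the weights that the recursion itself produces in (3.4). This is what removes the comparison of consecutive steps.

## 4. Applications

Let $S_1,S_2,\dots$ be nonexpansive self-mappings of $C$ with $F:=\bigcap_nFix(S_n)\neq\emptyset$, and let $0<\lambda_n\le b<1$. The associated $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
Each $W_n$ is nonexpansive and fixes every point of $F$.

**Lemma 4.1** ([11]). *Under these assumptions, $W_n$ converges pointwise to a mapping $W$ with $Fix(W)=F$.*

**Theorem 4.1.** *Let $\phi,A,B,\nu,\mu,f,\alpha_n,r_n,t_n$ be as in Theorem 3.1, and suppose that $\Gamma=F\cap Fix(G)\cap EP(\phi)\neq\emptyset$. Then (1.4) with $T_n=W_n$ converges strongly to $q=P_\Gamma f(q)$.*

*Proof.* By Lemma 4.1, $F\subset\bigcap_nFix(W_n)\subset Fix(W)=F$. So Theorem 3.1 applies. $\square$

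This recovers [18, Theorem 4.1] with no estimate of $W_{n+1}-W_n$. The statement is also covered by [13, Theorem 4.3], whose hypotheses are weaker for this particular family.

## 5. Test Examples

The first example shows that Theorem 3.1 is strictly more general than [18, Theorem 3.1]. The second shows that its remaining summability hypothesis cannot simply be deleted.

**Example 5.1.** Let $C=H=\ell^2$, $A=B=0$, $\phi=0$, and
$$T_n(\xi_1,\xi_2,\dots)=(\xi_1,-\xi_2,\dots,-\xi_n,0,0,\dots).$$
The pointwise limit is $T\xi=(\xi_1,-\xi_2,-\xi_3,\dots)$. The fixed point set of $T$ and of every $T_n$ is the first coordinate axis. Take $\alpha_n=1/(n+1)$, $r_n=2+(-1)^n$, and $t_n=1$ or $1/n$ according as $n$ is odd or even. Theorem 3.1 applies for every contraction $f$. However, $\|T_{n+1}-T_n\|=1$, so (1.3) fails, as do all three conditions in (1.5).

**Example 5.2.** Let $C=H=\mathbb R$, $A=B=0$, $\phi=0$, $r_n=t_n=1$, $T_n=-I$, $f\equiv1$ and $x_1=1$. Then $\Gamma=\{0\}$. Set $w_n=1$ for odd $n$ and $w_n=2^{-n}$ for even $n$, and put
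$$\sigma_n=w_1+\dots+w_n,\qquad\alpha_n=w_{n+1}/\sigma_{n+1}.$$
Then $\alpha_n\in(0,1)$ and $\alpha_n\to0$. Also $\sum_n\alpha_n=\infty$, since $\alpha_n\ge1/(n+1)$ for even $n$. The scheme reads $\sigma_{n+1}x_{n+1}=w_{n+1}-\sigma_nx_n$, so
$$x_N=\frac1{\sigma_N}\sum_{n=1}^N(-1)^{N-n}w_n.$$
Hence $x_{2k+1}\to1$ and $x_{2k}\to-1$. This kind of obstruction is known; see Suzuki [15] for necessary conditions on the coefficients of Halpern's iteration.

## 6. Conclusions

Under the hypotheses of Theorem 3.1, strong convergence of (1.4) follows from one descent inequality, one summation by parts, and one fixed point test applied to three mappings. Bounded variation is needed only for $\{\alpha_n\}$, and it is used only in Lemma 3.2(ii).
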